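\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}{Claim}[theorem]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{notation}{Notation}[section]

\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\Type}{\mathit{Type}}
\newcommand{\Nat}{\mathit{Nat}}
\newcommand{\ECC}{\mathit{ECC}}
\newcommand{\nf}{\mathrm{nf}}
\newcommand{\tet}{{\uparrow\uparrow}}
\newcommand{\pent}{{\uparrow\uparrow\uparrow}}

\title{On the cost of descending the cumulativity relation in ECC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Once an ordering on types is known to be well-founded, it is natural to ask what it costs to move down it. For the cumulativity relation of Luo's Extended Calculus of Constructions ($\ECC$), well-foundedness on types was proved by Ken, Natori, Tojo and Watanabe. We show that a single step down can force an enormous increase in size, whichever well-typed expression is chosen for the smaller type. We construct closed types $C_n$ of size $O(n)$, each with exactly one strictly smaller type up to conversion, such that the following all have size greater than $2\pent n$, the $n$-fold iterate of the tower function:
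\begin{enumerate}
 \item the closed types strictly below $C_n$;
 \item the closed inhabitants of $C_n$ whose principal type is strictly below $C_n$ (such inhabitants exist).
\end{enumerate}
With five fixed universes in $C_n$, we obtain the bound $2\tet n$. The proof rests on a sharp inequality which says that nested uses of cumulativity between dependent $\Sigma$-types cannot be shared by $\lambda$-abstraction. The results concern $\ECC$ as Luo defined it, without surjective pairing; with that equation, our examples have short expressions.
\end{abstract}

\section{Introduction}

Well-foundedness of a subtyping relation allows one to replace a type by smaller and smaller ones until a minimal type is reached. In the Extended Calculus of Constructions \cite{Luo}, the relation in question is the cumulativity relation $\preceq$. Ken, Natori, Tojo and Watanabe \cite{KNTW} showed that it is ill-founded on arbitrary terms, but well-founded on types and on normalisable terms. They also proved the existence of principal types without using well-foundedness, by means of a system $\ECC^-$ which confines cumulativity to applications, pairs and the formation of types.

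Two improvements of these results suggest themselves. One would like the descent to stay among types of moderate size. One would also like to reduce the remaining uses of cumulativity to a bounded number, at least after passing to a convertible term. In this article we show that neither is possible:
\begin{enumerate}
 \item There is a closed type of size $O(n)$ with exactly one strictly smaller type up to conversion, and every well-typed closed expression for that type has size greater than $2\pent n$ (Theorem \ref{main}).
 \item For every $N$ there is a type such that the least number of applications and pairs using cumulativity, over all its well-typed expressions and their contexts, is exactly $N$ (Corollary \ref{exact}).
\end{enumerate}
Here $2\tet0=2\pent0=1$, $2\tet(m+1)=2^{2\tet m}$ and $2\pent(m+1)=2\tet(2\pent m)$.

It is classical that typed $\lambda$-calculi have non-elementary conversion problems \cite{Statman}, and that stratified polymorphism can iterate the tower function \cite{Leivant}. Such results provide short terms with long normal forms. They give no lower bound for the \emph{shortest} member of a conversion class, which is what we need. Counting does not suffice either, since our smaller type is unique and can be computed from the larger one. Short types with only long inhabitants are constructed for Martin-L\"of type theory in \cite{Short}; here it is a type that is long, in all of its forms. Laurent, Lennon-Bertrand and Maillard \cite{LLM} keep subtyping as a judgement over which one cannot abstract, and observe that internalising it leads to divergent terms. Our bounds measure the cost of lacking such abstraction in $\ECC$. We know of no earlier lower bound of this kind.

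The method is to attach a distance to each pair $B\preceq A$, and to split $\ECC$ into subsystems according to the distances allowed in the cumulativity rule. Each subsystem is closed under reduction, and each use of cumulativity in a term raises the required distance by at most one.

The examples need cumulativity in the first component of a $\Sigma$-type, and the absence of surjective pairing (Proposition \ref{sp}). We do not claim that $2\pent n$ is the worst case over all types of size $O(n)$, and we give no lower bound for the size of the principal type of a short term.

\section{Acknowledgement}

The question is suggested by \cite{KNTW}, whose description of principal types is used throughout. The construction of large numerals in Lemma \ref{numerals} is that of Leivant's stratified polymorphism \cite{Leivant}. Writing a structural coercion as an $\eta$-expansion, as in Proposition \ref{sp}, is a standard device; see \cite{LLM}.

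\section{Proofs of lower bounds for descent in $\preceq$}

\begin{notation}
As in \cite{Luo}, $\equiv$ is syntactic identity, $\triangleright$ is reduction, $\simeq$ is conversion, and $A\prec B$ means $A\preceq B$ and $A\not\simeq B$. A $\Gamma$-object is a term which has a type in $\Gamma$, and a $\Gamma$-type is a term which has some $\Type_j$ as a type. We write $\nf(M)$ for the normal form of $M$, and $\tau_\Gamma(M)$ for the normal form of its principal type. The size $|M|$ is the number of nodes of the syntax tree, a variable or universe being one node. The size $|\Gamma|$ is the sum of the sizes of the types declared in $\Gamma$.
\end{notation}

The typing rules and the metatheory we use are recalled in Section \ref{prelim}. The relation $\preceq$ is transitive and invariant under conversion. For normal forms, $B\preceq A$ holds exactly when $B\equiv A$ or one of the following holds:
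\begin{itemize}
 \item $B$ and $A$ are universes, and $B$ comes earlier in the list $\Prop,\Type_0,\Type_1,\dots$;
 \item $B\equiv\Pi x:C.D'$ and $A\equiv\Pi x:C.D$ with $D'\preceq D$;
 \item $B\equiv\Sigma x:C'.D'$ and $A\equiv\Sigma x:C.D$ with $C'\preceq C$ and $D'\preceq D$.
\end{itemize}
In particular, comparable normal forms differ only at occurrences of universes. Going down thus seems to be a matter of editing a few symbols, which makes the following statement plausible.

\begin{claim}[refuted below]\label{false}
There is an elementary function $f$ such that, whenever a closed type $A$ has a strictly smaller closed type, it has one of size at most $f(|A|)$.
\end{claim}

Our counterexamples are built from the following family. Put
\begin{align*}
 E(Y,y)&:=\Pi P:Y\to\Prop.\ P\,y\to P\,y, & G&:=\lambda X:\Type_1.\ \Sigma y:X.\,E(X,y),\\
 A_0&:=\Sigma y:\Type_0.\,y, & A_{i+1}&:=\Sigma y:A_i.\,E(A_i,y),\\
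 B_0&:=\Sigma y:\Prop.\,y, & B_{i+1}&:=\Sigma y:B_i.\,E(A_i,y).
\end{align*}

\begin{prop}\label{family}
The terms $A_N$ and $B_N$ are closed normal forms of type $\Type_1$, and $A_N\simeq G^NA_0$. The only normal form strictly below $A_N$ is $B_N$. Moreover, $B_N$ is the principal type of a closed term.
\end{prop}

\begin{proof}
We argue by induction on $N$. Since $B_i\preceq A_i$, a variable $y:B_i$ also has type $A_i$. Hence $E(A_i,y)$ is a proposition, and $B_{i+1}$ is a type with $B_{i+1}\preceq A_{i+1}$. No normal form is strictly below $y$ or $E(A_i,y)$, and only $\Prop$ is strictly below $\Type_0$. This gives the second assertion. For the last one, take
\begin{align*}
 b_0&:=\langle\,\Pi Z:\Prop.\,Z\to Z,\ \lambda Z:\Prop.\lambda z:Z.z\,\rangle_{B_0},\\
 b_{i+1}&:=\langle\, b_i,\ \lambda P:A_i\to\Prop.\lambda u:P\,b_i.u\,\rangle_{B_{i+1}}.
\end{align*}
The principal type of a pair is its annotation.
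\end{proof}

Although $B_N$ differs from $A_N$ in one symbol, that symbol cannot simply be edited in $G^NA_0$. The term $G^NB_0$ also changes the copies of $A_i$ inside $E$, so it is not below $A_N$ for $N\geq1$. The next theorem shows that no other way of writing $B_N$ avoids the difficulty.

\begin{theorem}\label{main}
For every $n$ there is a closed type $C_n$ of size $O(n)$, containing no universe above $\Type_{n+2}$, which has exactly one strictly smaller type up to conversion. For every valid context $\Gamma$, the following hold.
\begin{enumerate}
 \item If $T$ is a $\Gamma$-type and $T\prec C_n$, then $|\Gamma|+|T|>2\pent n$.
 \item If $\Gamma\vdash M:C_n$ and $\tau_\Gamma(M)\prec C_n$, then $|\Gamma|+|M|>2\pent n$. There are closed terms $M$ satisfying this hypothesis.
\end{enumerate}
The same holds with $2\tet n$ in place of $2\pent n$ for a family which contains no universe above $\Type_3$. In both versions, $\Gamma$, $T$ and $M$ may contain arbitrary universes.
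\end{theorem}

In particular, Claim \ref{false} fails even for types built from five fixed universes. The proof compares two quantities, which we now define.

\begin{definition}
An occurrence of a variable $x$ is \emph{hidden} if it is the function part of an application $xL$ or the argument of a projection $\pi_i(x)$. Otherwise it is \emph{exposed}. We say that $x$ is exposed in $M$ if it has an exposed free occurrence in $M$. For example, $x$ is exposed in $x$ and in $P\,x$.

For normal forms $B\preceq A$, the \emph{distance} $d(B,A)\in\{-\infty\}\cup\omega$ is $-\infty$ if $B\equiv A$, and $0$ if $B$ and $A$ are distinct universes. In the other cases,
\begin{align*}
 d(\Pi x:C.D',\ \Pi x:C.D)&:=d(D',D),\\
 d(\Sigma x:C'.D',\ \Sigma x:C.D)&:=\max\{d(C',C)+\varepsilon,\ d(D',D)\},
\end{align*}
where $\varepsilon=1$ if $x$ is exposed in $D'$ (equivalently, in $D$), and $\varepsilon=0$ otherwise. For normalisable terms, put $d(B,A):=d(\nf(B),\nf(A))$.
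\end{definition}

The two displayed equations remain true when the arguments coincide. Since $y$ is exposed in $y$ and in $E(A_i,y)$, we have
\begin{equation}\label{dist}
 d(B_N,A_N)=N+1.
\end{equation}

\begin{definition}
Let $M$ be a $\Gamma$-object. Consider an occurrence of a subterm in $M$, and let $\Delta$ be $\Gamma$ extended by the binders above it.
\begin{itemize}
 \item An application $KL$, where $\tau_\Delta(K)\equiv\Pi x:C.D$, is \emph{strict} if $\tau_\Delta(L)\prec C$.
 \item A pair $\langle L_1,L_2\rangle_{\Sigma x:C.D}$ is \emph{strict} if $\tau_\Delta(L_1)\prec C$ or $\tau_\Delta(L_2)\prec[L_1/x]D$.
\end{itemize}
Let $c_\Gamma(M)$ be the number of strict occurrences in $M$, including those in annotations. Let $c(\Gamma)$ be the sum of these numbers over the types declared in $\Gamma$, each taken in the preceding context.
\end{definition}

These are the places where a side condition of the rules $(app')$ and $(pair')$ of $\ECC^-$ \cite[Definition 4.1]{KNTW} is a strict inequality. Clearly
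\begin{equation}\label{size}
 c(\Gamma)+c_\Gamma(M)<|\Gamma|+|M|.
\end{equation}
The following inequality is proved in Section \ref{restricted}.

\begin{theorem}\label{ineq}
Let $\Gamma$ be a valid context.
\begin{enumerate}
 \item If $B\preceq A$ are $\Gamma$-types, then $d(B,A)\leq c(\Gamma)+c_\Gamma(B)+1$.
 \item If $\Gamma\vdash M:A$, then $d(\tau_\Gamma(M),A)\leq c(\Gamma)+c_\Gamma(M)+1$.
\end{enumerate}
\end{theorem}

The left-hand sides depend only on normal forms, whereas the right-hand sides are measured before any reduction. Part 1 is attained for every value of its right-hand side:

\begin{cor}\label{exact}
The least value of $c(\Gamma)+c_\Gamma(T)$, over all valid $\Gamma$ and all $\Gamma$-objects $T\simeq B_N$, is exactly $N$. It is attained by a closed term of size $O(N^2)$.
\end{cor}

\begin{proof}
By subject reduction, any type of $T$ is a type of $B_N$, hence convertible to a universe. So $T$ is a $\Gamma$-type, and the lower bound follows from Theorem \ref{ineq} and (\ref{dist}). For the upper bound, put
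\[
 T_0:=B_0,\qquad T_{i+1}:=\Sigma y:T_i.\ \bigl(\lambda z:G^iA_0.\,E(G^iA_0,z)\bigr)\,y .
\]
Then $T_N\simeq B_N$. The terms $G^iA_0$ contain no strict occurrence, and the only new one in $T_{i+1}$ is the displayed application to $y$.
\end{proof}

It remains to make $N$ large. For $j\geq0$, write
\[
 \Nat_j:=\Pi X:\Type_j.\,(X\to X)\to X\to X,\qquad
 \overline m_j:=\lambda X:\Type_j.\lambda f:X\to X.\lambda x:X.\,f^mx .
\]

\begin{lemma}\label{numerals}
There are closed terms $p_n,p'_n:\Nat_2$ of size $O(n)$ which are convertible to the numerals for $2\pent n$ and $2\tet n$, respectively. They contain no universe above $\Type_{n+2}$ and $\Type_3$, respectively.
\end{lemma}

\begin{proof}
Since $\Type_j$ is closed under $\to$ and $\Nat_j:\Type_{j+1}$, we may define
\begin{align*}
 e_j&:=\lambda m:\Nat_j.\lambda X:\Type_j.\lambda f:X\to X.\lambda x:X.\ m\,(X\to X)\,(\overline2_jX)\,f\,x,\\
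 t_j&:=\lambda m:\Nat_{j+1}.\ m\ \Nat_j\ e_j\ \overline1_j,
\end{align*}
of types $\Nat_j\to\Nat_j$ and $\Nat_{j+1}\to\Nat_j$. Their sizes do not depend on $j$. We have $e_j\overline m_j\simeq\overline{2^m}_j$, and therefore $t_j\overline m_{j+1}\simeq\overline{2\tet m}_j$. Take $p_n:=t_2(t_3(\cdots(t_{n+1}\overline1_{n+2})\cdots))$ and $p'_n:=t_2\overline n_3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $N:=2\pent n$ and $C_n:=p_n\,\Type_1\,G\,A_0$. This is a closed term of type $\Type_1$ and size $O(n)$, and $C_n\simeq A_N$. By Proposition \ref{family}, the types strictly below it are exactly those convertible to $B_N$.

If $T$ is as in part 1, then $d(T,C_n)=N+1$ by (\ref{dist}). Theorem \ref{ineq} gives $c(\Gamma)+c_\Gamma(T)\geq N$, and (\ref{size}) gives $|\Gamma|+|T|>N$. If $M$ is as in part 2, then $\tau_\Gamma(M)\equiv B_N$, and we argue in the same way with the second half of Theorem \ref{ineq}. The term $b_N$ is such an $M$. For the version with fixed universes, use $p'_n$ in place of $p_n$.
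\end{proof}

The sequence $A_m\simeq\overline m_2\,\Type_1\,G\,A_0$ is enumerated by a single term. This is impossible for the sequence of its predecessors.

\begin{cor}
There are no valid context $\Gamma$, index $j$ and term $F$ such that, for every $m$, the term $F\,\overline m_j$ is a $\Gamma$-object convertible to $B_m$.
\end{cor}

\begin{proof}
Numerals contain no strict occurrence, so $c_\Gamma(F\,\overline m_j)\leq c_\Gamma(F)+1$ for all $m$. This contradicts Corollary \ref{exact}.
\end{proof}

Finally, we identify an equation which removes the obstruction for these examples. Let $\simeq_{sp}$ be the congruence generated by $\simeq$ and surjective pairing, $\langle\pi_1(M),\pi_2(M)\rangle_A=M$.

\begin{prop}\label{sp}
For $N=2\pent n$, there is a closed type $D_n$ of $\ECC$, of size $O(n)$, such that $D_n\simeq_{sp}B_N$.
\end{prop}

\begin{proof}
Let $S:=\Sigma X:\Type_1.\Sigma Y:\Type_1.\,X\to Y$, which has type $\Type_2$. Let $s:S\to S$ send a triple $(X,Y,k)$ to $(X^+,Y^+,k^+)$, where
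\begin{gather*}
 X^+:=\Sigma y:X.\,E(Y,k\,y),\qquad Y^+:=\Sigma y:Y.\,E(Y,y),\\
 k^+:=\lambda q:X^+.\ \langle k(\pi_1(q)),\pi_2(q)\rangle_{Y^+}.
\end{gather*}
This is well-typed because $\pi_2(q):E(Y,k(\pi_1(q)))$. Start from the triple $s_0:=(B_0,A_0,\lambda q:B_0.q)$. By induction on $i$, the components of $s^is_0$ are equal under $\simeq_{sp}$ to $B_i$, $A_i$ and $\lambda q:B_i.q$. Take $D_n:=\pi_1(p_n\,S\,s\,s_0)$.
\end{proof}

\section{Principal types with restricted cumulativity}\label{restricted}

This section proves Theorem \ref{ineq}. It does not use the other results of the previous section.

\subsection{Preliminaries}\label{prelim}

Reduction in $\ECC$ is generated by $(\lambda x:A.M)N\triangleright[N/x]M$ and $\pi_i(\langle M_1,M_2\rangle_A)\triangleright M_i$. A context $\Gamma$ is valid if $\Gamma\vdash\Prop:\Type_0$. The typing rules are the following, with $x$ fresh in the second one.
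\begin{gather*}
 \frac{}{\vdash\Prop:\Type_0}\qquad
 \frac{\Gamma\vdash A:\Type_j}{\Gamma,x:A\ \text{valid}}\qquad
 \frac{\Gamma\ \text{valid}}{\Gamma\vdash\Type_j:\Type_{j+1}}\qquad
 \frac{\Gamma\ \text{valid}}{\Gamma\vdash x:\Gamma(x)}\\[1ex]
 \frac{\Gamma,x:A\vdash B:\Prop}{\Gamma\vdash\Pi x:A.B:\Prop}\qquad
 \frac{\Gamma\vdash A:\Type_j\quad\Gamma,x:A\vdash B:\Type_j}{\Gamma\vdash Qx:A.B:\Type_j}\ (Q=\Pi,\Sigma)\\[1ex]
 \frac{\Gamma,x:A\vdash M:B}{\Gamma\vdash\lambda x:A.M:\Pi x:A.B}\qquad
 \frac{\Gamma\vdash M:\Pi x:A.B\quad\Gamma\vdash N:A}{\Gamma\vdash MN:[N/x]B}\\[1ex]
 \frac{\Gamma\vdash M:A\quad\Gamma\vdash N:[M/x]B\quad\Gamma,x:A\vdash B:\Type_j}{\Gamma\vdash\langle M,N\rangle_{\Sigma x:A.B}:\Sigma x:A.B}\\[1ex]
 \frac{\Gamma\vdash M:\Sigma x:A.B}{\Gamma\vdash\pi_1(M):A}\qquad
 \frac{\Gamma\vdash M:\Sigma x:A.B}{\Gamma\vdash\pi_2(M):[\pi_1(M)/x]B}\\[1ex]
 (\preceq)\ \frac{\Gamma\vdash M:A\quad\Gamma\vdash A':\Type_j}{\Gamma\vdash M:A'}\ (A\preceq A')
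\end{gather*}

We use the following results of \cite[Chapters 3 and 4]{Luo}. Reduction is Church--Rosser, and $\preceq$ is stable under substitution. Typing is preserved by weakening, substitution and reduction. Every type of a $\Gamma$-object is a $\Gamma$-type, and every $\Gamma$-object is strongly normalising. We also use \emph{context replacement}. Write $\Gamma'\preceq\Gamma$ if these are valid contexts declaring the same variables in the same order, with $\Gamma'(x)\preceq\Gamma(x)$ for each $x$. Then $\Gamma\vdash M:A$ implies $\Gamma'\vdash M:A$.

By \cite[Propositions 4.3, 4.4 and Theorem 4.5]{KNTW}, every $\Gamma$-object has a principal type, that is, a least type under $\preceq$, and it is the type assigned by $\ECC^-$. Explicitly, omitting contexts:
\begin{itemize}
 \item $\tau(\Prop)\equiv\Type_0$, $\tau(\Type_j)\equiv\Type_{j+1}$ and $\tau(x)\simeq\Gamma(x)$.
 \item $\tau(\lambda x:C.P)\simeq\Pi x:C.\tau(P)$.
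 \item In $Qx:C.D$, both $\tau(C)$ and $\tau(D)$ are universes. The principal type is $\Prop$ if $Q=\Pi$ and $\tau(D)\equiv\Prop$. Otherwise it is the largest of $\Type_0,\tau(C),\tau(D)$.
 \item In $KL$, we have $\tau(K)\equiv\Pi x:C.D$ with $\tau(L)\preceq C$, and $\tau(KL)\simeq[L/x]D$.
 \item In $\langle L_1,L_2\rangle_{\Sigma x:C.D}$, we have $\tau(L_1)\preceq C$ and $\tau(L_2)\preceq[L_1/x]D$. The principal type is $\Sigma x:C.D$.
 \item In $\pi_i(K)$, we have $\tau(K)\equiv\Sigma x:C.D$. The principal type is $C$ for $i=1$, and $[\pi_1(K)/x]D$ for $i=2$.
\end{itemize}

\begin{lemma}\label{hidden}
Suppose that $x$ is not exposed in $M$.
\begin{enumerate}
 \item If $y\neq x$ and $x$ is not exposed in $N$, then $x$ is not exposed in $[N/y]M$.
 \item If $M\triangleright M'$, then $x$ is not exposed in $M'$.
\end{enumerate}
\end{lemma}

\begin{proof}
A subterm $xL$ or $\pi_i(x)$ is not a redex. It keeps its form under substitution for other variables and under reduction inside $L$. This gives part 1. For part 2, consider one contraction. If the redex is $(\lambda y:A.P)N$, then $x$ is exposed in neither $P$ nor $N$, and part 1 applies to the contractum. If the redex is $\pi_i(\langle M_1,M_2\rangle_A)$, then $x$ is not exposed in $M_i$. The occurrences outside the redex remain hidden.
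\end{proof}

\begin{lemma}\label{metric}
Assume that all terms to which $d$ is applied below are normalisable.
\begin{enumerate}
 \item If $A\preceq A'\preceq A''$, then $d(A,A'')=\max\{d(A,A'),d(A',A'')\}$.
 \item If $B\preceq A$, then $d([N/y]B,[N/y]A)\leq d(B,A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $A,A',A''$ and $B$ are normal. Both parts are proved by induction on $A$.

Part 1 is immediate if $A\equiv A'$ or $A'\equiv A''$, or if the three terms are universes. Otherwise they are all $\Pi$-types or all $\Sigma$-types, and we apply the induction hypothesis to their components. In the $\Sigma$ case, the number $\varepsilon$ is the same for all three pairs.

Part 2 is immediate if $B\equiv A$ or both are universes. Otherwise, choose the bound variable $x$ different from $y$ and not free in $N$. Then
\[
 \nf([N/y]Qx:C.D)\equiv Qx:\nf([N/y]C).\,\nf([N/y]D).
\]
By Lemma \ref{hidden}, if $x$ is not exposed in $D$, then it is not exposed in $\nf([N/y]D)$. So $\varepsilon$ does not increase, and the induction hypothesis gives the result.
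\end{proof}

\subsection{Proofs}

\begin{definition}
For $r\in\omega$, write $B\sqsubseteq_rA$ if $B$ and $A$ are normalisable, $B\preceq A$, and $d(B,A)\leq r$. The system $\ECC(r)$ is $\ECC$ with the side condition of $(\preceq)$ strengthened to $A\sqsubseteq_rA'$. Its judgements are written with $\vdash_r$. A context valid in $\ECC(r)$ is \emph{$r$-valid}, and $A$ is an \emph{$r$-type} in $\Gamma$ if $\Gamma\vdash_rA:\Type_j$ for some $j$.
\end{definition}

Every derivation in $\ECC(r)$ is a derivation in $\ECC(r+1)$ and in $\ECC$. Hence all terms occurring in it are normalisable. On normalisable terms, $\sqsubseteq_r$ contains conversion and the inclusions between universes. By Lemma \ref{metric}, it is transitive and stable under well-typed substitutions. By the definition of $d$,
\begin{equation}\label{inv}
\begin{aligned}
 \Pi x:C'.D'\sqsubseteq_r\Pi x:C.D&\ \Longrightarrow\ C'\simeq C\ \text{ and }\ D'\sqsubseteq_rD,\\
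 \Sigma x:C'.D'\sqsubseteq_r\Sigma x:C.D&\ \Longrightarrow\ C'\sqsubseteq_rC\ \text{ and }\ D'\sqsubseteq_rD.
\end{aligned}
\end{equation}
The converse of the second implication fails, but it is not needed for subject reduction.

\begin{lemma}\label{meta}
Suppose that $\Gamma\vdash_rM:T$.
\begin{enumerate}
 \item $\Gamma$ is $r$-valid, and each declared type is an $r$-type in the preceding context. In $\ECC(r)$, weakening and substitution are admissible, as is replacing a declared type by a convertible $r$-type.
 \item (Generation) The rule for the outermost constructor of $M$ derives $\Gamma\vdash_rM:T_0$ for some $T_0\sqsubseteq_rT$.
 \item $T$ is an $r$-type in $\Gamma$.
 \item If $M\triangleright M'$, then $\Gamma\vdash_rM':T$.
\end{enumerate}
Consequently, $\nf(T)$ is an $r$-type in $\Gamma$, and $\Gamma\vdash_rM:\nf(T)$.
\end{lemma}

\begin{proof}
Part 1 consists of the usual inductions on derivations. The side condition of $(\preceq)$ does not mention the context, and it is stable under substitution. Replacing a declared type adds a conversion after each use of the variable rule.

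Part 2 holds because $(\preceq)$ is the only rule not determined by the outermost constructor, and $\sqsubseteq_r$ is transitive.

Part 3 is an induction on the derivation. For an application or a projection, apply generation to the $\Pi$- or $\Sigma$-type given by the induction hypothesis, and then substitute. For an abstraction or a pair, lift the two components to a common universe. The other cases are immediate from part 1 and the rules.

For part 4, consider one contraction and use induction on $M$. If the redex is a proper subterm, generation and the induction hypothesis allow us to apply the same rule again. Types and declarations change only by conversion, and these changes are justified by parts 1 and 3. There remain the contractions at the root.

Let $M\equiv(\lambda x:C'.P)L$. Generation gives $\Gamma,x:C'\vdash_rP:D'$ and $\Gamma\vdash_rL:C$, where
\[
 \Pi x:C'.D'\sqsubseteq_r\Pi x:C.D\qquad\text{and}\qquad[L/x]D\sqsubseteq_rT.
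\]
By (\ref{inv}), $C'\simeq C$ and $D'\sqsubseteq_rD$. Thus $\Gamma\vdash_rL:C'$, and substitution gives $\Gamma\vdash_r[L/x]P:[L/x]D'$. Finally, $[L/x]D'\sqsubseteq_r[L/x]D\sqsubseteq_rT$.

Let $M\equiv\pi_i(K)$ with $K\equiv\langle L_1,L_2\rangle_{\Sigma x:C'.D'}$, and let $\Sigma x:C.D$ be the type of $K$ in the premise of the projection rule. Generation gives $\Gamma\vdash_rL_1:C'$, $\Gamma\vdash_rL_2:[L_1/x]D'$ and $\Sigma x:C'.D'\sqsubseteq_r\Sigma x:C.D$. By (\ref{inv}), for $i=1$ we have $C'\sqsubseteq_rC\sqsubseteq_rT$. For $i=2$ we have
\[
 [L_1/x]D'\sqsubseteq_r[L_1/x]D\simeq[\pi_1(K)/x]D\sqsubseteq_rT.
\]
In every case, $(\preceq)$ completes the derivation.
\end{proof}

The next lemma is the main step. It says that if the type of an exposed variable is lowered, then a typing derivation has to raise it again. By an \emph{elimination} we mean an application or a projection.

\begin{lemma}\label{exposed}
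Let $\Gamma'\preceq\Gamma$, and let $M$ be a normal form with $\Gamma'\vdash_rM:T'$ and $\Gamma\vdash M:T$. Assume that $M$ is an elimination or that $T\preceq T'$. If $y$ is exposed in $M$, then $\Gamma'(y)\sqsubseteq_r\Gamma(y)$.
\end{lemma}

\begin{proof}
We use induction on $M$, applying generation in both systems. Fix an exposed free occurrence of $y$. Note that a term which is an $r$-type in $\Gamma'$ and a type in $\Gamma$ has the same type $\Type_j$ in both judgements when $j$ is large. So the induction hypothesis applies to such subterms.

Case (1): $M\equiv y$. Then $\Gamma'(y)\sqsubseteq_rT'$ and $\Gamma'(y)\preceq\Gamma(y)\preceq T\preceq T'$. By Lemma \ref{metric}(1), $d(\Gamma'(y),\Gamma(y))\leq d(\Gamma'(y),T')\leq r$.

Case (2): $M\equiv Qx:C.D$. The components are types in both systems, and $(\Gamma',x:C)\preceq(\Gamma,x:C)$. Apply the induction hypothesis to the component which contains the occurrence.

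Case (3): $M\equiv\lambda x:C.P$. An occurrence in $C$ is treated as in Case (2), so suppose that it lies in $P$. We have $\Gamma',x:C\vdash_rP:D'$ and $\Gamma,x:C\vdash P:D$, where
\[
 \Pi x:C.D'\sqsubseteq_rT'\qquad\text{and}\qquad\Pi x:C.D\preceq T\preceq T'.
\]
Hence $\nf(T')\equiv\Pi x:C.H$ with $D'\sqsubseteq_rH$ and $D\preceq H$. By Lemma \ref{meta}, $H$ is an $r$-type in $\Gamma',x:C$, so $\Gamma',x:C\vdash_rP:H$. Apply the induction hypothesis to $P$ with the types $H$ and $D$.

Case (4): $M\equiv\langle L_1,L_2\rangle_{\Sigma x:C.D}$. In both systems, $L_1$ has type $C$, $L_2$ has type $[L_1/x]D$, and the annotation is a type. The induction hypothesis applies to all three subterms.

Case (5): $M\equiv KL$ or $M\equiv\pi_i(K)$, and the occurrence lies in $K$. Since the occurrence is exposed, $K$ is not a variable. Since $M$ is normal and well-typed, $K$ is not an abstraction, a pair, a universe, a $\Pi$-type or a $\Sigma$-type. Thus $K$ is an elimination, and the induction hypothesis applies without any condition on its types.

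Case (6): $M\equiv KL$, and the occurrence lies in $L$. We have
\[
 \Gamma'\vdash_rK:\Pi x:C'.D',\quad\Gamma'\vdash_rL:C',\qquad\Gamma\vdash K:\Pi x:C.D,\quad\Gamma\vdash L:C.
\]
By context replacement, $\Gamma'\vdash K:\Pi x:C.D$. Both $\Pi$-types therefore lie above $\tau_{\Gamma'}(K)$, which forces $C\simeq C'$. Apply the induction hypothesis to $L$.
\end{proof}

\begin{prop}\label{plusone}
Let $\Gamma'\preceq\Gamma$. If $B$ is an $r$-type in $\Gamma'$, $A$ is a $\Gamma$-type and $B\preceq A$, then $B\sqsubseteq_{r+1}A$.
\end{prop}

\begin{proof}
By subject reduction in the two systems, we may assume that $B$ and $A$ are normal. We prove the following together, by induction on $B$:
\begin{enumerate}
 \item[(a)] if $y$ is exposed in $B$, then $\Gamma'(y)\sqsubseteq_r\Gamma(y)$;
 \item[(b)] $d(B,A)\leq r+1$.
\end{enumerate}
If $B\equiv A$, then (b) is trivial, and (a) is Lemma \ref{exposed} with $T\equiv T'\equiv\Type_j$ for large $j$. If $B$ and $A$ are universes, both statements are trivial.

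Otherwise $B\equiv Qx:C'.D'$ and $A\equiv Qx:C.D$, with $C'\preceq C$ and $D'\preceq D$. By generation, the induction hypothesis applies to $C',C$ in the contexts $\Gamma'\preceq\Gamma$, and to $D',D$ in the contexts $(\Gamma',x:C')\preceq(\Gamma,x:C)$. This gives (a), and shows that $d(C',C)$ and $d(D',D)$ are at most $r+1$. So (b) holds unless $Q=\Sigma$ and $x$ is exposed in $D'$. In that case, statement (a) for $D'$ and the variable $x$ gives $d(C',C)\leq r$, and (b) holds again.
\end{proof}

We can now derive principal types while spending one unit of distance on each strict occurrence.

\begin{prop}\label{budget}
If $\Gamma$ is $r$-valid and $M$ is a $\Gamma$-object, then
\[
 \Gamma\vdash_{r+c_\Gamma(M)}M:\tau_\Gamma(M).
\]
Moreover, every valid context $\Gamma$ is $c(\Gamma)$-valid.
\end{prop}

\begin{proof}
We prove the first assertion by induction on $M$, for all $\Gamma$ and $r$. By Lemma \ref{meta}, it suffices to derive a type convertible to $\tau_\Gamma(M)$.

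Let $t$ be $r$ plus the number of strict occurrences in the immediate subterms of $M$. Each immediate subterm has its principal type in $\ECC(t)$. For a subterm under a binder $x:C$, we first apply the induction hypothesis to $C$. This shows that $\Gamma,x:C$ is $(r+c_\Gamma(C))$-valid, and we then apply the induction hypothesis in that context.

If $M$ is neither an application nor a pair, the typing rule for $M$ now yields its principal type in $\ECC(t)$. Only conversions and inclusions between universes are needed.

In the two remaining cases, let $t':=r+c_\Gamma(M)$. Thus $t'=t+1$ if $M$ itself is strict, and $t'=t$ otherwise.

Let $M\equiv KL$ with $\tau(K)\equiv\Pi x:C.D$. By Lemma \ref{meta}, both $\tau(L)$ and $C$ are $t$-types. If $M$ is not strict, they are convertible. If it is strict, Proposition \ref{plusone} gives $\tau(L)\sqsubseteq_{t+1}C$. In either case $\Gamma\vdash_{t'}L:C$, and hence $\Gamma\vdash_{t'}KL:[L/x]D$.

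Let $M\equiv\langle L_1,L_2\rangle_{\Sigma x:C.D}$. The annotation is a $t$-type, and so are its components, by generation. Also $\tau(L_1)$ and $\tau(L_2)$ are $t$-types. Proposition \ref{plusone} requires the larger type to be well-typed only in $\ECC$. So, as above,
\[
 \tau(L_1)\sqsubseteq_{t'}C\qquad\text{and}\qquad\tau(L_2)\sqsubseteq_{t'}[L_1/x]D.
\]
The first relation gives $\Gamma\vdash_{t'}L_1:C$. By substitution, $[L_1/x]D$ is then a $t'$-type, so the second gives $\Gamma\vdash_{t'}L_2:[L_1/x]D$. The pair rule now applies in $\ECC(t')$.

The second assertion follows from the first by induction on the length of $\Gamma$, since the empty context is $0$-valid.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ineq}]
For part 1, put $r:=c(\Gamma)+c_\Gamma(B)$. By Proposition \ref{budget}, $\Gamma\vdash_rB:\tau_\Gamma(B)$. Since $\tau_\Gamma(B)$ is a universe, $B$ is an $r$-type. Proposition \ref{plusone} with $\Gamma'=\Gamma$ gives $d(B,A)\leq r+1$.

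For part 2, put $r:=c(\Gamma)+c_\Gamma(M)$. By Proposition \ref{budget} and Lemma \ref{meta}(3), $\tau_\Gamma(M)$ is an $r$-type. It lies below the $\Gamma$-type $A$, so Proposition \ref{plusone} gives $d(\tau_\Gamma(M),A)\leq r+1$.
\end{proof}

\end{document}
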